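# COIN: Exact Tests of COnditional INdependence for Archimedean copula networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For real-valued variables, the conditional independencies that define a graphical model are usually judged after fitting a density or binning the data. We show that for Archimedean copulas neither step is needed. Suppose that $(X,Y_1,\dots,Y_k)$ has unknown continuous marginals and an Archimedean copula with an unknown generator, and let $Z$ be an arbitrary random vector. We construct statistics of $2k+2$ observations, with values in $\{-1,0,1\}$, whose means all vanish if and only if $X\perp Z\mid Y$. They yield randomized tests that have size *exactly* $\alpha$ at every sample size and are consistent against every violation of conditional independence. Against local alternatives in a prescribed direction, exact tests come arbitrarily close to the limiting power of an oracle that knows the distribution. For networks in which each variable and its parents have an Archimedean copula, we learn the skeleton with finite sample control of false edges, and consistently under positivity and faithfulness. If only the conditional law of $X$ given $Y$ has the Archimedean form, no valid rank test has power.

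## 1 INTRODUCTION

Copula networks combine a graph, which encodes conditional independencies, with local copulas that describe non-Gaussian dependence. To decide whether an edge belongs to the graph, one ordinarily selects a copula family, estimates its parameters and the marginals, and compares likelihoods. An error at any of these stages can be mistaken for an edge.

Tenzer and Elidan [2014] argue that the fitted density is a nuisance parameter in model selection. Their HELM method replaces it by a crude multinomial signature, and learns networks that mix eight copula families, six of them Archimedean. Its guarantees concern a single pair of variables, with known Spearman's rho and a finite list of candidate families. They leave open the question that the idea raises for structure learning: *can conditional independence itself be read from a crude signature, with the density eliminated, and at what cost in power?*

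Some assumption is necessary, since no valid test of conditional independence has power over the class of all continuous distributions [Shah and Peters, 2020]. The standard exact tests assume that the law of $X$ given $Y$ is known, or lies in a model with a convenient sufficient statistic.

In this work we answer the question for the entire Archimedean class, with any number of conditioning variables. We assume only that $(X,Y)$ has continuous marginals and *some* Archimedean copula. The generator is an unknown function with no added smoothness, and the dependence of $Z$ on $Y$ is unrestricted.

Our building block is a three-valued statistic that we call a *coin*. It is computed from order comparisons and does not involve the generator. We prove that all coins are fair exactly when $X\perp Z\mid Y$ (Theorem 4.3). Counting heads then gives an exact and consistent test (Theorem 5.1). The coins also carry all the local information about conditional independence. For any prescribed direction, a single sequence of exact tests nearly matches the limiting power of the Neyman–Pearson test at every null distribution (Theorem 5.3).

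Finally, we use the building block to learn the skeleton of a network in which each variable and its parents are jointly Archimedean (Theorem 6.2). We also show that an assumption on the conditional laws alone does not suffice (Proposition 6.3).

## 2 BACKGROUND

We briefly review Archimedean copulas and copula networks. Vector inequalities are coordinatewise, $|t|=\sum_jt_j$, and a *box* is a product of closed intervals. We write $\nu(f)=\int f\,d\nu$ and $x_+^0=1\{x>0\}$.

**Archimedean Copulas**

Let $X\in\mathbb R$ and $Y\in\mathbb R^k$, $k\ge1$, have continuous marginal distribution functions $F_X,F_1,\dots,F_k$. Their copula is *Archimedean* if it has the form
$$C(u,v)=\psi\big(\varphi(u)+\varphi(v_1)+\dots+\varphi(v_k)\big).$$
The generator $\psi$ is continuous, decreases strictly from $1$ to $0$ on $[0,\omega)$ for some $\omega\le\infty$, and vanishes thereafter. Its inverse is $\varphi$. We then say that $(X,Y)$ is an *Archimedean design*.

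By McNeil and Nešlehová [2009], $C$ is a copula if and only if $\psi(r)=E(1-r/R)_+^k$ for a positive random variable $R$. With $\mu(d\rho)=k!\,\rho^{-k}P(R\in d\rho)$, this gives
$$(-1)^j\psi^{(j)}(r)=\int\frac{(\rho-r)_+^{k-j}}{(k-j)!}\,\mu(d\rho),\qquad r>0,\quad 0\le j\le k,\tag{1}$$
where the case $j=k$ holds almost everywhere. In particular, $\psi,\dots,\psi^{(k-1)}$ are bounded and Lipschitz away from zero.

Our proofs use the unobserved variables $S=\varphi(F_X(X))$ and $T_j=\varphi(F_j(Y_j))$, which reverse the order of each coordinate. Since $P(S>s,T>t)=\psi(s+|t|)$, Eq. (1) shows that
$$(T,\;S+|T|)\ \text{ has law }\ dt\,\mu(d\rho)\ \text{ on }\ \{t>0,\ \rho>|t|\}.\tag{2}$$
Let $\bar\mu(\tau)=\mu((\tau,\infty))$. Given $T$ with $|T|=\tau$, the law of $S$ is therefore
$$P_\tau(f)=\frac1{\bar\mu(\tau)}\int_{\rho>\tau}f(\rho-\tau)\,\mu(d\rho).\tag{3}$$
Almost surely $\bar\mu(|T|)>0$ and $0<S\le\omega-|T|$.

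**Copula Networks**

In a Bayesian network each variable $X_i$ is independent of its non-descendants given its parents $\mathbf{Pa}_i$. A copula network [Elidan, 2010] specifies the law of $X_i$ given $\mathbf{Pa}_i$ through a copula. We call a network *Archimedean* if each $(X_i,\mathbf{Pa}_i)$ with a nonempty parent set is an Archimedean design.

This includes trees with a different generator on every edge, and decomposable models with Archimedean cliques. Cliques that share one variable may have unrelated generators. Cliques that share two variables necessarily have the same generator, up to scale.

**Exact Tests**

A test maps $M$ i.i.d. observations to a rejection probability in $[0,1]$. It is *exact* on a class of distributions if its expectation equals $\alpha\in(0,1)$ under each of them. Our null class $\mathcal H_0$ consists of all laws of $O=(X,Y,Z)$, with $Z\in\mathbb R^d$, such that $(X,Y)$ is an Archimedean design and $X\perp Z\mid Y$.

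## 3 RELATED WORKS

Tests of conditional independence with a continuous conditioning variable fall into three broad groups. The first relies on smoothing or binning. Examples are the generalised covariance measure [Shah and Peters, 2020], local permutation tests [Kim et al., 2022], and the pair-copula tests of Hobæk Haff and Segers [2015] and Bauer and Czado [2016]. Their level is approximate and depends on regularity conditions. Niu et al. [2024] study asymptotic optimality in this setting, and Gao et al. [2025] derive structure learning rates from testing rates.

The second group obtains exactness from knowledge of the design. The conditional randomization and permutation tests [Candès et al., 2018, Berrett et al., 2020] need the law of $X$ given $Y$. Huang and Janson [2020] allow unknown parameters by conditioning on a sufficient statistic, and Barber and Janson [2022] give an approximate version for other parametric models. A recent preprint [arXiv:2612.10837] pursues error control for skeletons through e-values built on estimated conditional laws.

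The third group uses a qualitative restriction. The closest work is that of Hore et al. [2025], who obtain finite sample validity when $X$ is stochastically increasing in $Y$. Their test is in general conservative. To the best of our knowledge, no earlier test is exact and consistent over all Archimedean designs, even for $k=1$. Testing whether a copula is Archimedean is a different problem, treated asymptotically by Bücher et al. [2012].

We use several classical ideas. For $k=1$, our identity is a cross-multiplied form of Abel's differential criterion for Archimedean copulas [Genest and MacKay, 1986]. Lemma 5.2 adapts the hedging proof of the central limit theorem of Shafer and Vovk [2001]; Romano and Wolf [2000] give conservative and efficient inference for a bounded mean. Section 6 uses the separability criterion of Leontief [1947], the skeleton search of Spirtes et al. [2000], and edgewise error control as in Strobl et al. [2019].

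## 4 A SIGNATURE OF CONDITIONAL INDEPENDENCE

The obstacle to an exact test is that no two observations share a value of $Y$. We can, however, find a second observation whose $Y$ lies *below* that of the first. By Eq. (2), its $S$ has a density proportional to a $k$-fold integral of the conditional law that we want. We undo these integrations with $k$ further observations, whose coordinatewise maximum supplies $k$ derivatives.

### 4.1 THE COINS

Take $2k+2$ independent observations and split them into two teams, $O_0,\dots,O_k$ and $O'_0,\dots,O'_k$. We call $O_0$ and $O'_0$ the *leaders* and the others *followers*. Let $Y^*$ be the coordinatewise maximum of $Y'_1,\dots,Y'_k$. A follower in the second team is a *record holder* if it attains $Y^*$ in some coordinate. Consider three conditions:

1. The leaders satisfy $Y'_0\le Y_0$.
2. Every follower in the first team has $X_i>X_0$ and $Y_i\le Y^*$.
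3. In the second team, the followers with $X'_i<X'_0$ are exactly the record holders.

If any condition fails, set $\varepsilon=0$. Otherwise set $\varepsilon=(-1)^{k-r}$, where $r$ is the number of record holders. Let $\xi$ and $\xi'$ be the largest $X$ values in the two teams, leaders included. For a threshold $a$ and boxes $B,B'$, the corresponding *coin* is
$$h=\varepsilon\,\big(1\{\xi\le a\}-1\{\xi'\le a\}\big)\,1\{(Y_0,Z_0)\in B\}\,1\{Y^*\in B'\}.\tag{4}$$
A coin takes values in $\{-1,0,1\}$. It is *fair* if $Eh=0$, and *rational* if $a$ and the corners of $B,B'$ are rational.

### 4.2 THE BASIC IDENTITY

Let $\sigma_a=\varphi(F_X(a))$, so that $\sigma_\infty=0$. For $t\in(0,\infty)^k$ define
$$f_{a,t}(s)=\big(\psi(\sigma_a+|t|)-\psi(s+|t|)\big)_+^k,\qquad s\ge0.$$
Let $T^*$ be the coordinatewise minimum of $T'_1,\dots,T'_k$, which corresponds to $Y^*$.

**Lemma 4.1.:** *Let $(X,Y)$ be an Archimedean design and let $\tau=|T_0|$. For $a,b\in\mathbb R\cup\{\infty\}$ and bounded measurable $w$,*
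$$E\big[\varepsilon\,1\{\xi\le a,\ \xi'\le b\}\,w(T^*)\mid O_0\big]=\bar\mu(\tau)\int w(t)\,f_{a,t}(S_0)\,P_\tau(f_{b,t})\,dt.\tag{5}$$

**Proof:** We may assume $F_X(a),F_X(b)>0$, since otherwise both sides vanish.

Given $O_0$ and the second team, with $T^*=t$, each follower in the first team must have $\sigma_a<S_i<S_0$ and $T_i>t$. Together these events have probability $f_{a,t}(S_0)$.

Now condition on $S'_0=s$, which must exceed $\sigma_b$. The record holders induce a partition $\pi$ of $\{1,\dots,k\}$, each block being the set of coordinates in which one follower attains $T^*$. There are $k!/(k-|\pi|)!$ ways to assign the blocks to followers.

The holder of a block $I$ must have $T_I\in dt_I$, $T_{I^c}>t_{I^c}$ and $S>s$. By Eqs. (1) and (2), this has density $(-1)^{|I|}\psi^{(|I|)}(s+|t|)$. Every other follower must have $\sigma_b<S<s$ and $T>t$. Including the sign $(-1)^{k-|\pi|}$, the followers of the second team contribute the following signed density in $t$:
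$$\sum_\pi\frac{k!}{(k-|\pi|)!}\big(\psi(\sigma_b+|t|)-\psi(s+|t|)\big)^{k-|\pi|}\prod_{I\in\pi}\big(-\psi^{(|I|)}(s+|t|)\big).$$
By Faà di Bruno's formula, this equals $f^{(k)}_{b,t}(s)$ for almost every $s>\sigma_b$.

It remains to integrate over the second leader. Condition 1 requires $T'_0>T_0$, and on this event $S'_0$ has density $-\psi'(s+\tau)$. Since $f^{(k)}_{b,t}$ is bounded, Eq. (1) and Fubini's theorem give
$$\int_{\sigma_b}^\infty f^{(k)}_{b,t}(s)\,\big(-\psi'(s+\tau)\big)\,ds=\int_{\rho>\tau+\sigma_b}\int_{\sigma_b}^{\rho-\tau}f^{(k)}_{b,t}(s)\,\frac{(\rho-\tau-s)^{k-1}}{(k-1)!}\,ds\;\mu(d\rho).$$
The function $f_{b,t}$ and its first $k-1$ derivatives vanish at $\sigma_b$, and $f^{(k-1)}_{b,t}$ is Lipschitz. By Taylor's formula the inner integral is $f_{b,t}(\rho-\tau)$. By Eq. (3), the display equals $\bar\mu(\tau)P_\tau(f_{b,t})$.

Multiplying by $w(t)f_{a,t}(S_0)$ and integrating over $t$ proves Eq. (5). The order of integration is immaterial, because without the signs we are integrating a sub-probability density. ∎

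If $X\perp Z\mid Y$, conditioning Eq. (5) on $(Y_0,Z_0)$ replaces $f_{a,t}(S_0)$ by $P_\tau(f_{a,t})$. The result is symmetric in $a$ and $b$. Taking $b=\infty$, every coin satisfies
$$E[h\mid Y_0,Z_0]=0\qquad\text{under }\mathcal H_0.\tag{6}$$

### 4.3 THE CONVERSE

We prove the converse with a weight $g$, which will be needed in Section 5.2.

**Lemma 4.2.:** *Let $(X,Y)$ be an Archimedean design, let $Z$ be arbitrary, and let $g(O)$ be integrable. If $E[g(O_0)h]=0$ for all rational coins, then for every Borel set $A$,*
$$E\big[g\,1\{X\in A\}\mid Y,Z\big]=E[g\mid Y,Z]\;P(X\in A\mid Y)\quad\text{a.s.}$$

**Proof:** Let $\nu(ds)=E[g\,1\{S\in ds\}\mid Y,Z]$ and $\tau=|T|$. Almost surely, $\nu$ is a finite signed measure on $(0,\omega-\tau]$. Apply Lemma 4.1 to the two terms of the coin. Since rational boxes determine finite signed measures, we obtain
$$\nu(f_{a,t})\,P_\tau(f_{\infty,t})=\nu(f_{\infty,t})\,P_\tau(f_{a,t})$$
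for almost every $(Y,Z)$, almost every $t\in(0,\omega)^k$, and all rational $a$.

Fix such a $(Y,Z)$, and choose such a $t$ with $|t|<\tau$. The function $c(s)=\psi(s+|t|)$ is then strictly decreasing on $[0,\omega-\tau]$, and so $P_\tau(f_{\infty,t})>0$. Put $\kappa=\nu(f_{\infty,t})/P_\tau(f_{\infty,t})$ and $\nu'=\nu-\kappa P_\tau$. Then
$$\int\big(x-c(s)\big)_+^k\,\nu'(ds)=0$$
for a dense set of $x\in[0,c(0)]$, and by continuity for all of them. Differentiating $k$ times gives $\nu'\{c<x\}=0$ for almost every such $x$. As $c$ is injective and less than $c(0)$ on $(0,\omega-\tau]$, we conclude that $\nu'=0$. Comparing total masses gives $\kappa=E[g\mid Y,Z]$. ∎

Taking $g=1$ and recalling Eq. (6), we have our main result.

**Theorem 4.3.:** *Let $(X,Y)$ be an Archimedean design and let $Z$ be any random vector. Then $X\perp Z\mid Y$ if and only if every coin is fair.*

## 5 EXACT TESTS

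We now turn the signature into tests. The first is simple and has a finite sample power bound. The second shows that exactness costs arbitrarily little local power.

### 5.1 COUNTING HEADS

Divide the sample into two halves, each consisting of $m=\lfloor M/(4k+4)\rfloor$ disjoint groups of $2k+2$ observations. If $m=0$, reject with probability $\alpha$. Otherwise:

1. On the first half, choose a coin $h$ and a sign so as to maximize the empirical mean of $\pm h$.
2. Evaluate this signed coin on each group of the second half, and replace each zero by an independent fair sign.
3. Apply the randomized one-sided binomial test of size $\alpha$ to the number of plus signs.

In the first step it suffices to try thresholds and corners among the observed values, so the test needs only the ranks. Define the *signal* of a distribution as $\gamma=\sup_h|Eh|$.

**Theorem 5.1.:** *The test is exact on $\mathcal H_0$ for every $M$. There is an absolute constant $c_0$ such that, under any distribution with $\gamma>0$, it rejects with probability at least $1-\beta$ whenever*
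$$M\ge c_0\,\frac{k+1}{\gamma^2}\Big(k+d+\log\frac1{\alpha\beta}\Big).$$
*In particular, it is consistent against every law with an Archimedean design that violates $X\perp Z\mid Y$.*

**Proof:** Condition on the first half. Under $\mathcal H_0$ the chosen coin is fair, so the count is Binomial$(m,1/2)$ and the size is $\alpha$.

Each coin is a signed sum of four indicators. Each indicates the intersection of a fixed event with a box condition on $2k+d+1$ fixed functions of the group. These classes have VC dimension $O(k+d)$. The VC inequality bounds all deviations of the empirical means by an absolute constant times $\sqrt{(k+d+\log(2/\beta))/m}$, with probability $1-\beta/2$. For large $c_0$ this is at most $\gamma/4$, so the chosen signed coin has mean at least $\gamma/2$.

Replacing zeros does not change this mean. By Hoeffding's inequality, the test rejects whenever the average sign exceeds $\sqrt{2\log(1/\alpha)/m}$, which is at most $\gamma/4$. By the same inequality, the average exceeds $\gamma/4$ with probability at least $1-\beta/2$. The last claim follows from Theorem 4.3. ∎

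### 5.2 MATCHING THE ORACLE

Counting heads wastes information, because most coins come up zero and each observation is used once. Averaging over overlapping groups recovers information but destroys the binomial null law. The next lemma restores exactness. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

**Lemma 5.2.:** *For every $\eta\in(0,1)$ there are tests $\Delta_m$, based on i.i.d. variables $W_1,\dots,W_m\in[-1,1]$, such that $E\Delta_m=\alpha$ whenever $EW_1=0$. If the law of $W_1$ varies with $m$ so that $EW_1^2\to\sigma^2>0$ and $\sqrt m\,EW_1\to\lambda\sigma$, then*
$$E\Delta_m\to\eta\alpha+(1-\eta)\,\Phi\big(\lambda/\sqrt{1+\eta}-z\big).$$

**Proof:** Set aside $\lceil\sqrt m\rceil$ variables and let $L$ be $m$ times their mean square. If $L$ is below a constant $L_0(\alpha,\eta)\ge2/\eta$, chosen later, put $\Delta_m=\alpha$.

Otherwise divide the remaining variables by $\sqrt L$ to obtain $w_1,w_2,\dots$. Let $x_i=\sum_{j\le i}w_j$ and $q_i=\sum_{j\le i}w_j^2$. Let $r$ be the first index with $q_r\ge1$, or the last index if there is none. Define
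$$u(x,q)=\Phi\Big(\frac{x-z\sqrt{1+\eta}}{\sqrt{1+\eta-q}}\Big),\qquad\Delta_m=\alpha+(1-\eta)\sum_{i\le r}u_x(x_{i-1},q_{i-1})\,w_i.$$
The coefficient of $w_i$ depends only on earlier variables. Hence $E\Delta_m=\alpha$ when $EW_1=0$.

We must check that $\Delta_m\in[0,1]$. We have $u(0,0)=\alpha$ and $u_q+u_{xx}/2=0$. Also $q_r\le1+\eta/2$, and each partial derivative of $u$ is bounded for $0\le q\le1+\eta/2$. Taylor's formula gives
$$u(x+w,q+w^2)-u(x,q)=u_x(x,q)\,w+O(|w|^3).$$
Since $\sum_{i\le r}|w_i|^3\le2/\sqrt L$, summing shows that for *every* data sequence
$$\Delta_m=\eta\alpha+(1-\eta)\,u(x_r,q_r)+O(L^{-1/2}),$$
with a constant that depends only on $\alpha$ and $\eta$. The main term lies in $[\eta\alpha,\,1-\eta(1-\alpha)]$. Thus $\Delta_m\in[0,1]$ if $L_0$ is large enough.

Under the stated limits, $L/m\to\sigma^2$, $r/m\to1$ and $q_r\to1$ in probability. The central limit theorem and Kolmogorov's maximal inequality then give $x_r\Rightarrow N(\lambda,1)$. Averaging $u(\cdot,1)$ over this law gives the claimed limit. ∎

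Fix a bounded measurable function $c(x,y,z)$ that describes the dependence of interest. For $P\in\mathcal H_0$ put
$$g_P=c-E[c\mid X,Y]-E[c\mid Y,Z]+E[c\mid Y].$$
By conditional independence, $g_P$ is the projection of $c$ on
$$\mathcal G=\{g\in L^2(P):E[g\mid X,Y]=E[g\mid Y,Z]=0\}.$$
Every bounded element of $\mathcal G$ arises in this way. When $g_P\ne0$ and $\theta>0$, the local alternatives
$$dP_M=(1+\theta g_P/\sqrt M)\,dP$$
preserve the laws of $(X,Y)$ and $(Y,Z)$ and violate conditional independence. The Neyman–Pearson test of $P$ against $P_M$ has limiting power $\Phi(\theta\|g_P\|-z)$, where the norm is that of $L^2(P)$ [van der Vaart, 1998, Chapters 7 and 15]. This oracle knows both distributions and needs to be valid only at $P$.

**Theorem 5.3.:** *For every bounded measurable $c$ and every $\delta>0$ there is a sequence of tests, exact on $\mathcal H_0$ for every $M$, with the following property. For every $P\in\mathcal H_0$ with $g_P\ne0$ and every $\theta>0$, the limit inferior of its power against $P_M$ is at least $\Phi(\theta\|g_P\|-z)-\delta$.*

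**Proof:** Fix $P$ and write $g=g_P$. For a mean-zero statistic $h$ of $2k+2$ observations, let $\dot h(o)$ be the sum, over all positions, of the conditional expectation of $h$ given that the observation in that position equals $o$. The map $h\mapsto\dot h$ is linear and continuous in $L^2$.

*Step 1: the closed span of the $\dot h$, over rational coins, contains $\mathcal G$.* By continuity, we may replace $1\{(Y_0,Z_0)\in B\}$ in Eq. (4) by any bounded function $\chi(Y_0,Z_0)$. Take $\chi$ with $E[\chi\mid Y]=0$. Then $E[\chi\mid X,Y]=0$, so all terms of $\dot h$ vanish except that of $O_0$. Thus $\dot h=\Gamma(X,Y)\chi(Y,Z)$, where $\Gamma$ is bounded and depends only on $a$ and $B'$. Eq. (6) gives $E[\Gamma\mid Y,Z]=0$, and so $\dot h\in\mathcal G$.

Suppose that $g'\in\mathcal G$ is orthogonal to all these functions. It is also orthogonal to $\Gamma\chi$ when $\chi$ depends on $Y$ alone, because $E[g'\mid X,Y]=0$. Hence $E[g'(O_0)h]=0$ for every rational coin. Lemma 4.2 and $E[g'\mid Y,Z]=0$ give $g'=0$.

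*Step 2: a countable list of statistics.* A *candidate* consists of a block size $b\ge2k+2$ and a finite rational combination $h$ of rational coins, with absolute coefficients summing to at most one. Its statistic $W$ is the average of $h$ over all ordered tuples of distinct members of a block of $b$ observations. Thus $|W|\le1$, and $EW=0$ throughout $\mathcal H_0$. Define its efficacy at $P$ by
$$e=\frac{E\big[W\sum_{i\le b}g(O_i)\big]}{\sqrt{b\,EW^2}},$$
with $0/0=0$. The numerator equals $\langle\dot h,g\rangle$. The variance formula for U-statistics gives $b\,EW^2\to\|\dot h\|^2$ as $b\to\infty$ [van der Vaart, 1998, Section 12.1]. By Step 1, there are candidates with efficacy arbitrarily close to $\|g\|$. Enumerate the candidates once, independently of $P$.

*Step 3: the test.* Fix a small $\eta>0$ and set aside two pilot samples of size $\lceil\sqrt M\rceil$. On the first, estimate the three conditional expectations in $g$ by a universally consistent regression method [Stone, 1977]. This gives $\hat g$ with $\|\hat g-g\|\to0$ in probability.

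On the second, use $\hat g$ to estimate $\|g\|$ and, by averaging over disjoint blocks, the efficacies of those among the first $M$ candidates whose blocks fit. Select the first candidate whose estimated efficacy exceeds $1-\eta$ times the estimated norm. Apply Lemma 5.2 to its statistic on disjoint blocks of the remaining data. If no candidate qualifies or there are too few data, reject with probability $\alpha$. Given the pilots, this test is exact on $\mathcal H_0$.

*Step 4: power.* The pilots have size $o(M)$, so their laws under $P$ and $P_M$ differ by $o(1)$ in total variation. Some candidate $j^*$ has efficacy above $(1-\eta)\|g\|$, and the estimates for the finitely many candidates $j\le j^*$ are consistent. With probability tending to one, we therefore select some $j\le j^*$ with efficacy $e\ge(1-\eta)\|g\|$.

For each such candidate there are $m\sim M/b$ blocks, and
$$E_{P_M}W=\theta M^{-1/2}E\Big[W\sum_{i\le b}g(O_i)\Big]+O(1/M),\qquad E_{P_M}W^2\to EW^2>0.$$
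Lemma 5.2 applies with $\lambda=\theta e$. The limit inferior of the power is thus at least
$$(1-\eta)\,\Phi\Big(\frac{1-\eta}{\sqrt{1+\eta}}\,\theta\|g\|-z\Big).$$
As $\eta\to0$, this tends to $\Phi(\theta\|g\|-z)$ uniformly in $\theta\|g\|\ge0$. Hence $\eta$ can be chosen from $\alpha$ and $\delta$ alone. ∎

## 6 LEARNING GENERAL NETWORKS

### 6.1 LEARNING THE SKELETON

Consider $N$ variables with continuous marginals. For distinct $i,j$ and a set $J$ of other indices, we use the coins of $(X,Y,Z)=(X_i,X_J,X_j)$. When $J$ is empty, the teams consist of their leaders and $\varepsilon=1$. The coins are then all fair exactly when $X_i\perp X_j$.

A search over $J$ will meet sets for which $(X_i,X_J)$ is not Archimedean. To handle them when $|J|\ge2$, we add *swap coins*. For distinct $l,l'\in\{i\}\cup J$, let $V$ be the vector of the other variables in that set. Given two observations, distinguished by a tilde, a swap coin is
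$$1\{\tilde X_l<X_l\le a,\ X_{l'}<\tilde X_{l'}\le a'\}\,\big(1\{V\in B\}-1\{\tilde V\in B\}\big).$$
Let $\gamma(i,j,J)$ be the signal of this enlarged collection.

**Lemma 6.1.:** *If $(X_i,X_J)$ is an Archimedean design and $X_i\perp X_j\mid X_J$, then $\gamma(i,j,J)=0$. Conversely, if $(X_i,X_J)$ has an a.e. positive copula density and $\gamma(i,j,J)=0$, then $X_i\perp X_j\mid X_J$.*

**Proof:** We may take all marginals to be uniform. Let $C$ be the copula of $(X_l,X_{l'})$ and let $F(u,v)=P(X_l\le u,X_{l'}\le v,V\in B)$. The mean of a swap coin is the integral over $[0,a]\times[0,a']$ of the Jacobian
$$\partial_1F\,\partial_2C-\partial_1C\,\partial_2F.$$
For an Archimedean design, $F(u,v)=F(1,C(u,v))$. Since $F$ is then a Lipschitz function of $C$, the Jacobian vanishes almost everywhere. Together with Eq. (6), this proves the first claim.

For the converse, suppose first that $|J|\ge2$. All the Jacobians vanish almost everywhere. Fix $u_0\in(0,1)$ and a smooth $\kappa$ supported in $(0,u_0)$. Apply Green's formula, which is valid for Lipschitz functions, to $F\,\kappa(C)\,dC$ on $[u_0,1]\times[0,1]$. The top and bottom sides contribute nothing, and so
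$$\int_0^1F(1,v)\,\kappa(v)\,dv=\int_0^1F(u_0,v)\,\kappa(C(u_0,v))\,\partial_2C(u_0,v)\,dv.$$
Since $C(u_0,\cdot)$ is strictly increasing and $\kappa$ is arbitrary, $F(u_0,v)=F(1,C(u_0,v))$.

Thus, in the copula of $(X_i,X_J)$, any two arguments can be merged through their pair copula. Taking $v=1$ shows that $(X_l,V)$ and $(X_{l'},V)$ have the same law. As there are at least three variables, all ordered pairs have a common copula $C$. Merging three arguments in two different orders shows that $C$ is associative, and positivity gives $C(u,u)<u$ on $(0,1)$. Such a copula is Archimedean [Nelsen, 2006, Theorem 4.1.6]. Repeated merging shows that $(X_i,X_J)$ is an Archimedean design, and Theorem 4.3 applies.

Now let $|J|=1$, and let $C$ be the copula of $(X,Y)=(X_i,X_J)$. Directly from the three conditions,
$$E\big[\varepsilon\,1\{\xi\le a,\xi'\le b\}\mid O_0,\,Y^*=v\big]=f_a(X_0)\,G_b,$$
where $f_a(x)=(C(a,v)-C(x,v))_+$ and $G_b=\int_0^b\partial_2C(u,v)\,\partial_1C(u,Y_0)\,du$. Positivity gives $G_1>0$.

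Let $\nu$ be the law of $X$ given $(Y,Z)$. Fairness implies $\nu(f_a)=\nu(f_1)G_a/G_1$ almost surely, for almost every $v$ and all $a$. Averaging over $Z$ gives the same relation for the law $\bar\nu$ of $X$ given $Y$. Hence $\nu-\kappa\bar\nu$ annihilates every $f_a$, where $\kappa=\nu(f_1)/\bar\nu(f_1)$. Since $C(\cdot,v)$ is strictly increasing, the last step of Lemma 4.2 gives $\nu=\bar\nu$. The case $J=\emptyset$ was noted above. ∎

For every ordered pair $(i,j)$ and every $J$ with $|J|\le k$, we run the test of Section 5.1 with the enlarged collection, at level $\alpha/N^2$. We report the edge $\{i,j\}$ if all tests for $(i,j)$ and $(j,i)$ reject. The running time is $N^{k+2}M^{O(k)}$, and no family, parameter or marginal is estimated.

**Theorem 6.2.:** *Let the data come from an Archimedean network with at most $k\ge1$ parents per variable. Let $\gamma$ be the minimum of $\gamma(i,j,J)$ over adjacent $i,j$ and $|J|\le k$.*

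*(a) For every $M$, the probability of reporting any false edge is at most $\alpha$.*

*(b) If $\gamma>0$ and $M\ge c_1k\gamma^{-2}\big(k\log N+\log(1/\alpha)\big)$, where $c_1$ is an absolute constant, then the output is the true skeleton with probability at least $1-2\alpha$.*

*(c) We have $\gamma>0$ whenever the copula density is a.e. positive and adjacent variables are dependent given any set of at most $k$ others.*

**Proof:** If $i,j$ are not adjacent, then one of them, say $j$, is a non-descendant of the other. By Lemma 6.1, $\gamma(i,j,\mathbf{Pa}_i)=0$. That test rejects with probability $\alpha/N^2$, and a union bound gives (a).

The swap coins add $O(k^2)$ classes of VC dimension $O(k)$, so the power bound of Theorem 5.1 holds with a larger constant. There are at most $N^{k+2}$ tests. Taking $\beta=\alpha/N^{k+2}$ gives (b). Part (c) is the converse in Lemma 6.1. ∎

### 6.2 WHY THE JOINT COPULA MATTERS

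In a general copula network, a local copula supplies only the conditional law of a variable given its parents. The law of the parents need not agree with that copula. We now show that this conditional information alone is not enough.

Let $\mathcal H'_0$ contain the laws with continuous marginals in which $X\perp Z\mid Y$, the law of $X$ given $Y$ is that of some Archimedean copula, and $Y$ has an arbitrary density on $(0,1)^k$.

**Proposition 6.3.:** *A rank test with level $\alpha$ on $\mathcal H'_0$ rejects with probability at most $\alpha$ under every law with continuous marginals.*

**Proof:** Draw $n$ points $(x_l,y_l,z_l)$ from such a law $Q$. Choose $s_l\in(0,1)$ and $t_l\in(0,\infty)^k$ that are ordered oppositely to $x_l$ and $y_l$ in each coordinate. After perturbing and rescaling the $t_l$, and relabeling the points, we may assume $|t_{l+1}|>|t_l|+2$. Let $\mu$ be proportional to $\sum_l\eta^l\delta_{|t_l|+s_l}$, normalized so that Eq. (1) gives $\psi(0)=1$.

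Pick $l$ uniformly, draw $T$ uniformly from a small cube around $t_l$, and draw $S$ from $P_{|T|}$. Put $X=\psi(S)$ and $Y_j=\psi(T_j)$, and let $Z$ be $z_l$ plus small independent uniform noise. Since $Y$ determines $l$, this law belongs to $\mathcal H'_0$.

By Eq. (3), $S=s_l+|t_l|-|T|$ with probability at least $1-\eta$. As $\eta$, the cubes and the noise shrink, $M$ draws with distinct labels therefore have the ranks of the corresponding original points, with probability tending to one. The labels are distinct with probability at least $1-M^2/n$. Averaging over the original points gives $(1-M^2/n)\,Q(\text{reject})\le\alpha$. Now let $n\to\infty$. ∎

## 7 SUMMARY

We showed that under an Archimedean design, conditional independence given $k$ variables is equivalent to the fairness of coins built from $2k+2$ observations. The generator, the marginals and the law of $Z$ given $Y$ can thus all be eliminated exactly. The resulting tests are consistent, can come arbitrarily close to oracle local power in a prescribed direction, and give finite sample control of false edges in Archimedean networks.

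The tests are randomized, and we have not evaluated them empirically. The signal $\gamma$ may be very small for large $k$. Theorem 5.3 is pointwise and asymptotic, and its enumeration of candidates is not designed for speed. Whether a similar identity exists for the Gaussian copula with unknown marginals and correlations remains open.
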